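# Multiplicities of the Principal Components of Inhomogeneous Spatial Wiener Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Wiener processes on $[0,1]^d$ whose increments have an arbitrary finite variance measure, and ask how large the multiplicity $m_k$ of the $k$th covariance eigenvalue $\lambda_k>0$ can be. For $d=1$ it is always one. For $d=2$ we prove $m_k\le C\min\{k^6,(\lambda_1/\lambda_k)^2k\}$ with an absolute constant $C$, and we show that $m_k\ge k$ occurs with $\lambda_1/\lambda_k\le2$. For $d\ge3$ there is no bound even for $k=2$: after the simple first eigenvalue, every finite pattern of multiplicities is produced by a smooth positive variance density.

## 1 Introduction

Data recorded over a surface or a volume are often summarized by a few functional principal components. A single component has a meaning only if its eigenvalue is simple. Otherwise the data determine no more than the eigenspace.

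Winzenborg [2011] meets this difficulty in passing from temporal to spatial data. The Wiener process in time has simple eigenvalues, whereas the first eigenspaces of the spatial Wiener process have dimensions $1,2,2,2,3$ (Table 3.1 there). The thesis attributes the ties to the symmetry between the two axes. But how large can an eigenspace become if the variance of the increments is allowed to vary over the domain? Could the second principal component be tied with a million others?

We show that the answer is different on the line, in the plane and in higher dimensions. On the line there are no ties. In the plane the multiplicity of the $k$th positive eigenvalue is bounded in terms of $k$ alone, for every finite variance measure. From dimension three on, any finite number of multiplicities after the first can be prescribed.

Explicit expansions of weighted Wiener sheets, such as those of Deheuvels [2006], rely on weights of product form. For general weights one has to deal with the two-dimensional Hardy operator, whose boundedness was characterized by Sawyer [1985]. We know of no earlier bound on its multiplicities that is uniform in the weight.

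The closest results concern the Laplace operator. Cheng [1976] bounded multiplicities on surfaces by means of nodal domains. Colin de Verdière [1986] showed that no such bound holds in dimension three or more. Chen, Long and Zhang [2026] recently found that the largest multiplicity of the $k$th eigenvalue of a plane domain is $\max(k,3)$ for $k\ge2$. These upper bounds use second-order elliptic equations. Our operator is nonlocal, and its inverse is of fourth order and not elliptic. We know of no nodal domain theorem for it, and for nonlocal operators such theorems can fail completely (Accornero and Enciso [2026]).

Our planar bound therefore avoids nodal domains. We map the plane to a sphere by the normalized vector of eigenfunctions, as in Lee, Oveis Gharan and Trevisan [2014], and choose the basis by a variant of the isotropic position of Forster [2002]. A large multiplicity then spreads the energy of this map over many directions. Hardy's inequality allows us to route the nonlocal interactions through a planar lattice. Separators in the style of Lipton and Tarjan [1979] and Baker [1994] finally produce too many eigenvalues above $\lambda_k$. For the constructions we use the stability method of Colin de Verdière [1986, 1988].

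Section 2 gives the framework and states the results. Section 3 proves the upper bounds and Section 4 constructs multiple eigenvalues. Section 5 discusses what remains open.

## 2 Inhomogeneous Wiener Processes

### 2.1 Theory

Let $\sigma$ be a finite Borel measure on $[0,1]^d$. The *Wiener process with variance measure $\sigma$* is the centered Gaussian process with covariance function

$$G(s,t)=\sigma([0,s]\cap[0,t]).$$

Its increments over disjoint rectangles are independent. Only $G$ matters below, so the results also apply to the counting field of a Poisson process with intensity $\sigma$.

Let $A$ be the operator with kernel $G$ on $L^2([0,1]^d)$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are listed with repetition. For $\lambda_k>0$ we put $m_k=\dim\ker(A-\lambda_k)$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. The letter $C$ denotes absolute constants that may change from line to line.

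**Lemma 1** (Exponential kernel). *Apart from null spaces, $A$ is unitarily equivalent to the operator $T$ with kernel*

$$K(x,y)=e^{-|x-y|_1}$$

*on $L^2(\mu)$, for a finite measure $\mu$ on $[0,\infty)^d$. Every finitely supported $\mu$ arises in this way.*

*Proof.* We have $A=HH^*$, where $Hg(t)=\int_{[0,t]}g\,d\sigma$. The operator $H^*H$ on $L^2(\sigma)$ has kernel $\prod_i\min(1-s_i,1-s_i')$, which vanishes on the faces $s_i=1$. With $1-s_i=e^{-2x_i}$ it becomes $e^{-|x|_1}K(x,x')e^{-|x'|_1}$. Take for $\mu$ the image of $\prod_i(1-s_i)\,\sigma(ds)$. □

For $d=1$ an eigenfunction of $T$ solves $f-f''=2\lambda^{-1}f\mu$ and is a multiple of $e^x$ for $x<0$. Hence $m_k=1$, which is the classical result for vibrating strings.

### 2.2 Overview of multiplicity results

**Theorem 2** (Upper bounds in the plane). *Let $d=2$. For every finite measure $\sigma$ and every $k$ with $\lambda_k>0$,*

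$$m_k\le C\Big(\frac{\lambda_1}{\lambda_k}\Big)^2k\qquad\text{and}\qquad m_k\le Ck^6 .$$

**Theorem 3** (Attainable multiplicities). *In each of the following cases there is a measure $\sigma$ with a smooth, strictly positive density that has the stated property.*

*(a) For $d\ge3$ and given positive integers $n_1,\dots,n_r$, the $r+1$ largest distinct eigenvalues have multiplicities $1,n_1,\dots,n_r$.*

*(b) For $d=2$ and given $k\ge2$, we have $\lambda_{k-1}>\lambda_k\ge\lambda_1/2$ and $m_k=\max(k,3)$.*

Thus, for fixed $0<\varepsilon\le1/2$, the largest value of $m_k$ among planar processes with $\lambda_k\ge\varepsilon\lambda_1$ is of exact order $k$.

### 2.3 Example: homogeneous variance

For Lebesgue measure on the square the eigenvalues are $16\pi^{-4}(2j-1)^{-2}(2l-1)^{-2}$ (Winzenborg [2011, Section 3.3]). For odd $a$, the multiplicity of $16\pi^{-4}a^{-2}$ is therefore the number of divisors of $a$. These multiplicities are unbounded, but grow more slowly than every power of the index. By Theorem 3(b), inhomogeneity can create much larger eigenspaces.

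## 3 Upper Bounds in the Plane

### 3.1 Framework

Both bounds of Theorem 2 are derived in the following setting. Let $(X,\mu_0)$ be a finite measure space, divided into $N$ measurable *classes*. Let $x\mapsto[x]\in\mathbb Z^3$ be a measurable map, whose fibers we call *cells*. Let $T_0$ be an operator on $L^2(\mu_0)$ with symmetric kernel $\kappa$. Assume for some $M\ge1$ that

- (a) $0\le\kappa(x,y)\le Ce^{-|[x]-[y]|_1}$ for all $x,y$;
- (b) $\kappa(x,y)\ge C^{-1}e^{-|[x]-[y]|_1}$ if $x$ and $y$ lie in the same class;
- (c) every cell has measure at most $CM$;
- (d) $T_0$ has at most $k-1$ eigenvalues greater than $1$.

Let $\mathcal V$ be a space of dimension $m\ge1$ of solutions of $T_0f=f$ that have integral zero over every class. A basis of $\mathcal V$ gives a map $F:X\to\mathbb R^m$, defined everywhere by the eigenequation. Put

$$\nu=|F|\mu_0,\qquad \Phi=F/|F|,\qquad c(dx,dy)=\kappa(x,y)\,\nu(dx)\nu(dy),$$

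$$\omega(dx)=\int_y|\Phi_x-\Phi_y|^2c(dx,dy),\qquad \mathcal E(u)=\iint|u_x-u_y|^2\,dc .$$

The set $\{F=0\}$ is $\nu$-null and is ignored. The orthogonal projection onto a subspace $E\subset\mathbb R^m$ is denoted by $\Pi_E$.

### 3.2 Lemmata

**Lemma 4** (Isotropic basis). *The basis can be chosen such that, for every subspace $E$,*

$$\int|\Pi_E\Phi|^2d\omega=\mathcal E(\Pi_E\Phi)=\dim E. \tag{3.1}$$

*Furthermore, for finitely many bounded functions $u_j$ with disjoint supports,*

$$\int u_j^2\,d\omega\le2\mathcal E(u_j)\quad\text{for all but at most $k-1$ indices } j. \tag{3.2}$$

*Proof.* For positive semidefinite $P$ define

$$\Psi(P)=\iint\kappa(x,y)\big(|P^{1/2}F_x||P^{1/2}F_y|-F_x^TPF_y\big)\,d\mu_0d\mu_0 .$$

This function is continuous and homogeneous of degree one, and its integrand is nonnegative. If $\Psi(P)=0$, then (b) gives

$$\Big(\int|P^{1/2}F|\,d\mu_0\Big)^2=\Big|\int P^{1/2}F\,d\mu_0\Big|^2=0$$

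on every class, so $P=0$. Hence $\Psi$ is bounded below by a positive multiple of the trace and attains a minimum on $\{\det P=1\}$.

Change the basis so that the minimum is at the identity. The gradient of $\Psi$ there is $\frac12\iint(\Phi_x-\Phi_y)(\Phi_x-\Phi_y)^Tdc$. By Lagrange's rule it is a multiple of the identity, and its trace is positive. After rescaling $F$ we get $\iint(\Phi_x-\Phi_y)(\Phi_x-\Phi_y)^Tdc=I$.

By the eigenequation, $\int\kappa(x,y)(\Phi_x-\Phi_y)\nu(dy)$ is parallel to $\Phi_x$. It therefore equals $\frac12\Phi_x\int\kappa(x,y)|\Phi_x-\Phi_y|^2\nu(dy)$. By symmetry,

$$I=2\iint(\Phi_x-\Phi_y)\Phi_x^T\,dc=\int\Phi\Phi^Td\omega ,$$

which proves (3.1).

The eigenequation also gives, for bounded $u$,

$$\big\langle(T_0-I)(u|F|),u|F|\big\rangle=\iint\big(u_xu_y-u_x^2\langle\Phi_x,\Phi_y\rangle\big)dc=\tfrac12\Big(\int u^2d\omega-\mathcal E(u)\Big).$$

Disjointness of the supports implies $\mathcal E(\sum t_ju_j)\le2\sum t_j^2\mathcal E(u_j)$. If $k$ indices violated (3.2), then $T_0-I$ would be positive definite on a space of dimension $k$, contrary to (d). □

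We keep this basis from now on. In particular $\omega(X)=m$. The next lemma says that little mass is visible from any one cell once a few directions have been removed.

**Lemma 5** (Local mass). *For every $\zeta\in\mathbb Z^3$ there is a subspace $E_\zeta$ of dimension at most $N$ such that $D_\zeta=\{|\Pi_{E_\zeta}\Phi|>1/2\}$ satisfies*

$$\omega(D_\zeta)\le4N,\qquad\int_{X\setminus D_\zeta}e^{-|\zeta-[y]|_1}\nu(dy)\le C\sqrt N\,(M+N).$$

*Proof.* Let $\nu_\alpha$ be the restriction of $e^{-|\zeta-[y]|_1}\nu(dy)$ to the class $\alpha$. By (b) and the triangle inequality, $\sum_\alpha\nu_\alpha\otimes\nu_\alpha\le Cc$. Let $E_\zeta$ be spanned by the vectors $\int\Phi\,d\nu_\alpha$. The first assertion follows from (3.1). For the second we treat $D^*=\{x:x\in D_{[x]}\}$ and its complement separately.

*Part A: the complement of $D^*$.* For a unit vector $\theta\perp E_\zeta$, the function $\langle\Phi,\theta\rangle$ has $\nu_\alpha$-integral zero. Hence

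$$\sum_\alpha\Big(\int|\langle\Phi,\theta\rangle|\,d\nu_\alpha\Big)^2\le\frac12\sum_\alpha\iint\langle\Phi_x-\Phi_y,\theta\rangle^2d\nu_\alpha d\nu_\alpha\le C .$$

By (a) and the eigenequation, $|\langle F_x,\theta\rangle|\le C\sqrt N$ if $[x]=\zeta$. As $\zeta$ is arbitrary, $|F|\le C\sqrt N$ outside $D^*$. By (c), the complement of $D^*$ contributes at most $CM\sqrt N$ to the integral.

*Part B: the set $D^*$.* Fix $\alpha$ and let $\beta$ be the restriction of $\nu_\alpha$ to $X\setminus D_\zeta$. It suffices to show $\beta(D^*)\le C\sqrt N$.

For $x\notin D_\zeta$ we have $\int|\Phi_x-\Phi_y|^2\nu_\alpha(dy)\ge\nu_\alpha(X)$. Thus $\beta(X)\,\beta\le C\omega$. By (3.1) there is an absolute constant $C_1$ with

$$\beta\big(|\Pi_{E_{\zeta'}}\Phi|>1/4\big)\le C_1\sqrt N\quad\text{for all }\zeta'. \tag{3.3}$$

Fix one of the six signed coordinate vectors $e$ and put $H_j=\{y:\langle[y]-\zeta,e\rangle\ge j\}$ for $j\ge0$. On $H_j\times H_j$ the triangle inequality improves by $2j$, so that $e^{2j}\beta\otimes\beta\le Cc$ there. Let $j^*$ be the first $j$ with $\beta(H_j)\le2C_1\sqrt N$.

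Consider the cell $Q$ at a point $\zeta'$ with $\langle\zeta'-\zeta,e\rangle=|\zeta'-\zeta|_\infty=j<j^*$. By (3.3), the points of $H_j$ with $|\Pi_{E_{\zeta'}}\Phi|\le1/4$ have $\beta$-mass at least $C_1\sqrt N$. Their values of $\Phi$ are at distance at least $1/4$ from those on $D_{\zeta'}$. Therefore

$$e^{2j}\beta(Q\cap D^*)\sqrt N\le C\omega(D_{\zeta'})\le CN .$$

There are $(2j+1)^2$ such cells. Sum over $j<j^*$, add $\beta(H_{j^*})$, and sum over $e$. □

We now turn to planarity. Let $Y\subset X$ be a set with $\nu(Y)>0$ on which $[x]\in\mathbb Z^2\times\{0\}$, and identify this lattice with $\mathbb Z^2$. On $Y\times Y$ put $\tilde c=e^{-|[x]-[y]|_1}\nu\otimes\nu$. Define $\tilde\omega$ and $\tilde{\mathcal E}$ from $\tilde c$ as before, and let $\Omega=\tilde\omega(Y)$. For $z\in\mathbb Z^2$ put

$$\phi(z)=\int_Ye^{-|z-[y]|_1}\nu(dy),\qquad p_z(dy)=\phi(z)^{-1}e^{-|z-[y]|_1}\nu(dy)\ \text{ on } Y.$$

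Then $\tilde c(dx,dy)=\phi([x])\,\nu(dx)\,p_{[x]}(dy)$. Let $\pi_z$ be the distribution of $\Phi$ under $p_z$. We compare such distributions in the Wasserstein distance, the largest difference between the integrals of a $1$-Lipschitz function.

The *route* of a pair $(x,y)$ is the lattice path $z_0,\dots,z_l$ from $[x]$ to $[y]$ that runs first horizontally and then vertically. Let $\Lambda_{xy}$ be the Wasserstein length of the chain $\delta_{\Phi_x},\pi_{z_0},\dots,\pi_{z_l},\delta_{\Phi_y}$. Clearly $\Lambda_{xy}\ge|\Phi_x-\Phi_y|$. On average the converse holds.

**Lemma 6** (Routes). *Let $S,S'\subset Y$ and $\varepsilon>0$.*

*(i) We have $\iint_{S\times S}\Lambda_{xy}^2\,d\tilde c\le C\tilde\omega(S)$.*

*(ii) The pairs in $S\times S$ whose route contains a point $z$ with $p_z(S')\ge\varepsilon$ have $\tilde c$-mass at most $C\varepsilon^{-1}\tilde c(S\times S')$.*

*Proof.* A route consists of one straight segment starting at $[x]$ and one starting at $[y]$. By symmetry it suffices to fix $x$ and one of the four directions $e$, and to estimate the segments $z_j=[x]+je$ under $p=p_{[x]}$.

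The segment belonging to $y$ has $J(y)=\langle[y]-[x],e\rangle_+$ steps. Put $w_j(y)=e^{-2(j-J(y))_+}$ and $q_j=\int w_j\,dp$. Then $1=w_0\ge w_1\ge\dots$, and

$$p_{z_j}=\frac{w_j}{q_j}\,p,\qquad p(J\ge j)\le q_j. \tag{3.4}$$

If $p_{z_j}(S')\ge\varepsilon$, then $q_j\le p(S')/\varepsilon$. Taking the first such $j$ and integrating over $x\in S$ proves (ii).

For (i) let $\eta(y)=|\Phi_y-\Phi_x|$. Let $\eta^*$ be its decreasing rearrangement under $p$, and $\eta^{**}(t)=t^{-1}\int_0^t\eta^*$. The distance between $\pi_{z_i}$ and $\pi_{z_{i+1}}$ is at most $\int\eta\,|w_{i+1}/q_{i+1}-w_i/q_i|\,dp$. The variation of a nonnegative sequence is at most its first term plus twice its total increase. Hence

$$\sum_{i<j}\Big|\frac{w_{i+1}}{q_{i+1}}-\frac{w_i}{q_i}\Big|\le1+2\sum_{i<j}w_{i+1}\int_{q_{i+1}}^{q_i}\frac{dt}{t^2}.$$

Moreover $\int\eta w_{i+1}dp\le t\eta^{**}(t)$ for $t\ge q_{i+1}$. The chain $\delta_{\Phi_x},\pi_{z_0},\dots,\pi_{z_j}$ therefore has length at most $g(q_j)$, where

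$$g(q)=2\eta^{**}(1)+2\int_q^1\eta^{**}(t)\frac{dt}t .$$

Hardy's inequality and its adjoint give $\int_0^1g^2\le100\int\eta^2dp$. The function $g$ is nonincreasing, and $p(q_J\le t)\le t$ by (3.4). Thus $\int g(q_J)^2dp\le100\int\eta^2dp$. Integration over $x\in S$ proves (i). □

**Lemma 7** (Planar separation). *Assume that, for all unit vectors $\theta$ and all $z\in\mathbb Z^2$,*

$$\tilde\omega\big(\langle\Phi,\theta\rangle\ge\tfrac18\big)\le L,\qquad\tilde\omega(D_z)\le L,\qquad\phi(z)\,p_z(Y\setminus D_z)\le\sqrt L .$$

*Then for every integer $n\ge1$ there is a finite family $U=(u_j)$ of functions $Y\to[0,1]$ with disjoint supports such that $\int u_j^2d\tilde\omega\le\Omega/n$ for all $j$, and*

$$\tilde{\mathcal E}(U)+\int(1-|U|^2)\,d\tilde\omega\le C\big(\sqrt{nL\Omega}+nL\big). \tag{3.5}$$

*Proof.* If $\Omega=0$, take the constant function $1$. Otherwise choose a finite lattice box $\Gamma$ so large that the pairs with an endpoint outside have $\tilde c$-mass at most $L$. The $u_j$ will vanish outside $\Gamma$. These pairs contribute at most $CL$ to (3.5), and we disregard their routes.

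*Part A: a metric on $\Gamma$.* Call $z$ *diffuse* if $p_z(|\Phi-\theta|<1/2)<1/8$ for every unit vector $\theta$. We claim that

$$\phi(z)^2\le CL\ \text{ for diffuse } z,\qquad\sum_{z\text{ diffuse}}\phi(z)^2\le C\Omega. \tag{3.6}$$

Since $\tilde c\ge\phi(z)^2p_z\otimes p_z$, a diffuse point satisfies $\tilde\omega\ge\frac7{32}\phi(z)^2p_z$. One of $D_z$ and its complement has $p_z$-mass at least $1/2$. In either case the assumptions give the first claim.

One of the four closed quadrants $Q$ with corner $z$ has $p_z$-mass at least $1/4$. If $z$ is diffuse, then $\iint_{Q\times Q}|\Phi_x-\Phi_y|^2dp_zdp_z\ge1/128$. For fixed $x,y$, sum $e^{-|z-[x]|_1-|z-[y]|_1}$ over all $z$ for which $[x]$ and $[y]$ lie in a common quadrant with corner $z$. Geometric series bound this sum by $Ce^{-|[x]-[y]|_1}$, and the second claim follows.

Let the length $\ell$ of a lattice edge $zz'$ be the Wasserstein distance between $\pi_z$ and $\pi_{z'}$, increased by $1$ if an endpoint is diffuse. Let $\ell_{xy}$ be the length of the route of $(x,y)$, and $h_{xy}$ its number of diffuse points. Then $\ell_{xy}\le\Lambda_{xy}+2h_{xy}$, and $\Lambda_{xy}\ge7/16$ whenever $h_{xy}\ge1$.

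Give the pairs the measure $W=\min(1,\Lambda^2)\,\tilde c$. Routes are $\ell_1$-geodesics, so those through $z$ have $\tilde c$-mass at most $\phi(z)^2$. Lemma 6(i) and (3.6) yield

$$\int(1+\ell_{xy})\,dW\le C\int(\Lambda_{xy}^2+h_{xy})\,d\tilde c\le C\Omega. \tag{3.7}$$

*Part B: small balls meet few routes.* Put $r=1/64$. Let $\tau(z)$ be the $W$-mass of the routes that come within $\ell$-distance $2r$ of $z$. We show that $\tau(z)\le CL$.

If $z$ is diffuse, the ball consists of $z$ alone and (3.6) applies. Otherwise there is a unit vector $\theta$ with $\int(1-|\Phi-\theta|)_+dp_z\ge1/16$. Write $S_a=\{\langle\Phi,\theta\rangle\ge a\}$. Every $z'$ in the ball then satisfies $p_{z'}(S_{1/2})\ge1/32$. Three cases cover all pairs whose route meets the ball.

- Both endpoints lie outside $S_{1/4}$. By Lemma 6(ii) the mass is at most $C\tilde c(S_{1/4}^c\times S_{1/2})\le C\tilde\omega(S_{1/2})$.
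- One endpoint lies in $S_{1/4}$ and the other outside $S_{1/8}$. The mass is at most $C\tilde\omega(S_{1/4})$.
- Both endpoints lie in $S_{1/8}$. By Lemma 6(i) the mass is at most $C\tilde\omega(S_{1/8})$.

Each of these bounds is at most $CL$.

Define a second edge length by $\ell'(zz')=\ell(zz')\max(\tau(z),\tau(z'))$. For every lattice path $P$,

$$W(\text{routes within $\ell$-distance $r$ of }P)\le C\ell'(P)+CL. \tag{3.8}$$

To see this, mark the first vertex of $P$, and then always the first vertex whose $\ell$-distance along $P$ from the previous mark exceeds $r/2$. Let $W_z$ be the mass of the routes within distance $3r/2$ of a mark $z$. The left side of (3.8) is at most $\sum W_z$. All vertices from $z$ up to, but excluding, the next mark have $\tau\ge W_z$. Hence the piece between the two marks has $\ell'$-length at least $rW_z/2$. The last mark contributes at most $CL$.

*Part C: cutting the box.* Take a rooted shortest-path tree of $\Gamma$ for $\ell'$. Divide $\Gamma$ into layers of width $\Delta$ according to the $\ell'$-distance from the root, with a uniformly random offset.

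Let $\mathcal N_{xy}$ be the set of vertices within $\ell$-distance $r$ of the route of $(x,y)$. It is connected and has $\ell'$-diameter at most $CL(1+\ell_{xy})$. By (3.7) we can fix the offset so that the pairs for which $\mathcal N_{xy}$ meets two layers have $W$-mass at most $CL\Omega/\Delta$.

A connected planar graph with a rooted spanning tree has a tree decomposition in which every bag is the union of at most three tree paths to the root. This is standard (see Eppstein [1999]): triangulate the graph, use the spanning tree of the dual formed by the non-tree edges, and assign to each face the paths from its three corners.

Give each vertex the $\tilde\omega$-mass of its cell as weight, root the decomposition, and treat each layer separately. Choose a lowest node whose subtree contains remaining weight greater than $\Omega/n$ of the layer. Delete its bag from the layer, set the other vertices of the subtree aside, and repeat. Over all layers this uses at most $n$ bags. Afterwards all connected components $\Gamma_j$ of the layers have weight at most $\Omega/n$.

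We have deleted at most $3n$ paths, each of $\ell'$-length at most $\Delta$. Call a pair *bad* if $\mathcal N_{xy}$ is not contained in a single $\Gamma_j$. With $\Delta=\sqrt{L\Omega/n}$, inequality (3.8) gives

$$W(\text{bad})\le CL\Omega/\Delta+Cn(\Delta+L)\le C\big(\sqrt{nL\Omega}+nL\big).$$

Put $u_j(x)=\min\{1,\operatorname{dist}_\ell([x],\Gamma\setminus\Gamma_j)/r\}$. If a pair is not bad, then $U_x=U_y$ is a unit vector and the pair contributes nothing to (3.5). For all pairs,

$$|U_x-U_y|^2+|\Phi_x-\Phi_y|^2\le C\min(1,\Lambda_{xy}^2).$$

Hence the bad pairs contribute at most $CW(\text{bad})$. □

The last lemma removes the dependence on $\lambda_1/\lambda_k$. It conditions the field with covariance $K$ to vanish on a finite grid. A product grid is used because it keeps the conditional covariance nonnegative.

**Lemma 8** (Conditioning on a grid). *Let $\mu$ be a finite measure on $\mathbb R^2$ such that $T$ has at most $k-1$ eigenvalues greater than $1$. There is a grid $\mathcal P=Z_1\times Z_2$ with $1\le|Z_i|\le3k$ and the following properties. Let $K'$ be the conditional covariance given the values on $\mathcal P$. On $X=\mathbb R^2\setminus\mathcal P$ put*

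$$\varrho(x)=\min\{1,\operatorname{dist}_\infty(x,\mathcal P)\},\qquad l(x)=\lceil-\tfrac12\log\varrho(x)\rceil,\qquad[x]=(\lfloor x_1\rfloor,\lfloor x_2\rfloor,l(x)).$$

*Then $\mu_0=\varrho\mu$ and $\kappa(x,y)=K'(x,y)/\sqrt{\varrho(x)\varrho(y)}$ satisfy (a)–(d) with $M=k$ and $N\le12k$. Furthermore,*

$$K(x,y)\le K'(x,y)+\sum_{p\in\mathcal P}K(x,p)K(p,y). \tag{3.9}$$

*Proof. Part A: the grid.* The reproducing kernel Hilbert space of $K$ has the norm

$$\|f\|^2=\tfrac14\int\big(f^2+(\partial_1f)^2+(\partial_2f)^2+(\partial_1\partial_2f)^2\big)dx .$$

By assumption, $\int f^2d\mu-\|f\|^2$ is not positive definite on any space of dimension $k$.

Let $I$ be a compact interval with $0<|I|\le1$ and $J=[j,j+1]$ with $j\in\mathbb Z$. A product of two trapezoidal functions equals $1$ on $I\times J$, vanishes outside the concentric rectangle $3I\times3J$, and has $\|f\|^2\le C_0/|I|$. Call $I$ *heavy* for $j$ if $\mu(I\times J)>C_0/|I|$.

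Let $n_j$ be the largest number of pairwise disjoint intervals $3I$ with $I$ heavy for $j$. Functions with disjoint supports are orthogonal. So the sum of the $n_j$ over each residue class modulo $3$ is at most $k-1$.

A family of compact intervals with at most $n_j$ pairwise disjoint members can be pierced by $n_j$ points. Hence there is a nonempty set $Z_1$ of at most $3k$ points such that

$$\mu(I\times[j,j+1])\le C_0/|I|\quad\text{for all } j,\text{ whenever }3I\cap Z_1=\emptyset. \tag{3.10}$$

Define $Z_2$ in the same way. With $\delta_i(s)=\min\{1,\operatorname{dist}(s,Z_i)\}$ we have $\varrho(x)=\max_i\delta_i(x_i)$.

For $s\le1$, the part of $\{s\le\delta_i<2s\}$ in a unit interval is covered by $Ck$ intervals of length $s/4$ with centers in that set. Inequality (3.10) applies to each of them. Summing over $s,2s,4s,\dots$ shows that $\{\varrho\ge s\}$ has $\mu$-mass at most $Ck/s$ in every lattice square. This proves (c).

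*Part B: the kernel.* Write $e^{-|s-t|}=P_i(s,t)+R_i(s,t)$, where $R_i$ is the conditional covariance given the values on $Z_i$. Then $K'=K-P_1\otimes P_2$. The subtracted kernel is positive semidefinite, so (d) holds.

By the Markov property $R_i(s,t)=0$ unless $s$ and $t$ lie in the same component $(a,b)$ of $\mathbb R\setminus Z_i$. In that case, for $s\le t$,

$$R_i(s,t)=e^{-|s-t|}\,\frac{(1-e^{-2(s-a)})(1-e^{-2(b-t)})}{1-e^{-2(b-a)}},$$

where infinite endpoints are allowed. The fraction lies in $[0,1]$ and is at most $2\min(\delta_i(s),\delta_i(t))$. It is at least $\frac13\min(\delta_i(s),\delta_i(t))$ if $s$ and $t$ have the same nearest point in $Z_i$ and lie on the same side of it.

Now $K'(x,y)$ lies between the maximum and the sum of

$$R_1(x_1,y_1)e^{-|x_2-y_2|}\quad\text{and}\quad e^{-|x_1-y_1|}R_2(x_2,y_2).$$

Classify $x$ by the first index $i$ with $\delta_i(x_i)=\varrho(x)$, by a nearest point to $x_i$ in $Z_i$, and by the side on which $x_i$ lies. This gives at most $12k$ classes. We obtain

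$$0\le K'\le4\min(\varrho(x),\varrho(y))K,\qquad K'\ge\tfrac13\min(\varrho(x),\varrho(y))K\ \text{ within a class}.$$

The ratio $\min(\varrho(x),\varrho(y))/\sqrt{\varrho(x)\varrho(y)}$ is within a factor $e$ of $e^{-|l(x)-l(y)|}$. This proves (a) and (b).

Finally, the fraction is at least $1-e^{-2(s-a)}-e^{-2(b-t)}$. Hence $P_i(s,t)\le\sum_{z\in Z_i}e^{-|s-z|-|z-t|}$. This inequality also holds when a point of $Z_i$ lies between $s$ and $t$, and (3.9) follows. □

### 3.3 Multiplicities in the plane

*Proof of Theorem 2.* Apply Lemma 1 and rescale $\mu$ so that the $k$th eigenvalue of $T$ is $1$.

*Part A: the first bound.* Take $\mu_0=\mu$, $\kappa=K$, $[x]=(\lfloor x_1\rfloor,\lfloor x_2\rfloor,0)$ and a single class. Testing $T$ with the indicator of a cell gives (c) with $M=\lambda_1/\lambda_k$. The eigenfunctions with integral zero form a space of dimension $m\ge m_k-1$, and we may assume $m\ge1$.

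With $Y=X$ the measures $c$ and $\tilde c$ agree up to constant factors. By (3.1) and Lemma 5, Lemma 7 applies with $L=CM^2$. Together with (3.2) it gives

$$m=\int(1-|U|^2)\,d\omega+\sum_j\int u_j^2\,d\omega\le C\Big(\frac{km}n+\sqrt{nM^2m}+nM^2\Big).$$

Choosing $n=\lceil2Ck\rceil$ yields $m\le CM^2k$.

*Part B: the second bound.* Use the setting of Lemma 8. The function $(K-K')(x,\cdot)$ is a linear combination of the $K(p,\cdot)$ with $p\in\mathcal P$. So if $f=Tf$, extended continuously by this equation, vanishes on $\mathcal P$, then $f/\sqrt\varrho$ is fixed by $T_0$. We can therefore choose $\mathcal V$ with $m\ge m_k-9k^2-12k$. We may assume $m\ge k^5$.

We first cut the neighborhood of the grid into ranges of levels. Fix $n\ge1$ and put $l_0=0$. As long as possible, let $l_{i+1}$ be the first level with $\omega(l_i<l\le l_{i+1})>m/n$. This produces at most $n$ levels. The sets $\{l_i<l<l_{i+1}\}$ and the set above the last level are called *slabs*. Each slab has $\omega$-mass at most $m/n$.

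Let $\mathcal Z$ consist of the at most $9k^2n$ points $(\lfloor p_1\rfloor,\lfloor p_2\rfloor,l_i)$ with $p\in\mathcal P$. Put

$$E=\sum_{\zeta\in\mathcal Z}E_\zeta,\qquad\chi=\min\{1,(2-4|\Pi_E\Phi|)_+\}.$$

By (3.1) and Lemma 5,

$$\omega(\chi<1)+\mathcal E(\chi)\le Cnk^3,\qquad\int_{\chi>0}e^{-|\zeta-[y]|_1}\nu(dy)\le Ck^{3/2}\quad(\zeta\in\mathcal Z). \tag{3.11}$$

Call a pair *crossing* if $\chi_x,\chi_y>0$, the levels $l(x),l(y)$ are not both zero, and some $l_i$ lies between them, equality allowed. One point of such a pair is within sup-distance $1$ of $\mathcal P$. Hence some $\zeta\in\mathcal Z$ satisfies $|[x]-\zeta|_1+|\zeta-[y]|_1\le|[x]-[y]|_1+4$. By (a) and (3.11),

$$c(\text{crossing pairs})\le Cnk^5. \tag{3.12}$$

Next let $Y=\{l=0,\ \chi>0\}$. On $Y\times Y$ we have $c\le C\tilde c$. By (3.9) and (3.11), $\tilde c$ is at most $Cc$ plus a measure of total mass $Ck^5$. Therefore $\Omega\le Cm$, and by (3.1) and Lemma 5 the assumptions of Lemma 7 hold with $L=Ck^5$.

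Let $U=(u_j)$ consist of the functions from Lemma 7, extended by zero, together with the indicators of the slabs. If $\nu(Y)=0$, use only the latter. We apply (3.2) to the functions $\chi u_j$. Write $B=nk^5+\sqrt{nk^5m}$.

If $\chi_x\chi_y=0$, then $|\chi_xU_x-\chi_yU_y|\le|\chi_x-\chi_y|$. Every other pair is crossing, lies in $Y\times Y$, or lies in a single slab. For these pairs we use the bound $|\chi_x-\chi_y|+|U_x-U_y|$. Then (3.5), (3.11) and (3.12) give $\mathcal E(\chi U)\le CB$.

Under the measure $|\Phi_x-\Phi_y|^2c$, whose marginal is $\omega$, the crossing pairs and the pairs with $\min(\chi_x,\chi_y)<1$ have mass at most $CB$. All other pairs lie in $Y\times Y$ or in a single slab. Consequently

$$\int(1-\chi^2|U|^2)\,d\omega\le CB,\qquad\sum_{j\in\mathcal J}\int\chi^2u_j^2\,d\omega\le CB+C\,\frac{km}n$$

for every set $\mathcal J$ of at most $k-1$ indices. Now (3.2) yields

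$$m\le C\Big(\frac{km}n+nk^5+\sqrt{nk^5m}\Big),$$

with $C$ independent of $n$. Choosing $n=\lceil2Ck\rceil$ gives $m\le Ck^6$. □

## 4 Construction of Multiple Eigenvalues

### 4.1 Lemmata

Let $\mathcal G$ be a connected graph on $n\ge2$ vertices. A symmetric matrix $S$ is *well signed* if $S_{ij}<0$ on edges and $S_{ij}=0$ for all other $i\ne j$. The diagonal is arbitrary.

Distinct eigenspaces $E_1,\dots,E_r$ of $S$ are called *transversal* if any quadratic forms on $E_1,\dots,E_r$ are the restrictions of a single symmetric matrix supported on the diagonal and the edges. This is the strong Arnold condition of Colin de Verdière [1988]. The last step of the next proof is his stability argument.

**Lemma 9** (From graphs to Wiener processes). *Let $d\ge3$, or let $d=2$ and $\mathcal G$ be planar. Let $S$ be well signed, with eigenvalues listed increasingly and with transversal eigenspaces $E_1,\dots,E_r$. Then there is a smooth positive variance density with $\lambda_n\ge\lambda_1/2$ such that, for each $j$, the positions occupied by $E_j$ in this list are exactly the positions of one eigenvalue in $\lambda_1\ge\lambda_2\ge\dots$.*

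*Proof. Part A: parameters.* Under a small perturbation an isolated group of eigenvalues stays isolated. An orthonormal basis of its spectral subspace is carried along by projecting and orthonormalizing. We call the matrix of the operator in this basis the *block* of the group.

Let $s_j$ be the eigenvalue on $E_j$. The derivative of the blocks at $S$ is the restriction map to $E_1,\dots,E_r$, which is onto. By the implicit function theorem there is a continuous family $S_b$ of well-signed matrices with blocks $s_jI+b_j$. Here $b=(b_1,\dots,b_r)$ ranges over a closed ball $\mathcal B$ about zero in the space of tuples of symmetric matrices.

Let $s_0$ be the smallest eigenvalue of $S_b$ and $\varphi$ its positive unit eigenvector. Both depend continuously on $b$.

*Part B: an atomic measure.* Represent the vertices by disjoint closed unit $\ell_1$-balls with integer centers. Represent the edges by pairwise disjoint polygonal arcs that join the corresponding balls and meet no others. This is possible by the assumption on $d$ and $\mathcal G$.

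Dilate the picture by a large integer $R\ge2$ and call the centers $q_1,\dots,q_n$. Replace each arc by a shortest lattice path between its two balls within a fixed neighborhood of the arc. Then two path points are at $\ell_1$-distance $1$ only if they are consecutive on the same path. The ends of the path for $ij$ have distance $R$ from $q_i$ and $q_j$, respectively. All other distances between path points and centers exceed $R$.

Give $q_i$ the radius $R-\frac12$ and the weight $\varphi_i$. Give the $l$ points on the path for $ij$ the radius $\frac12$ and the common weight $w>0$ determined by

$$\frac1{w\varphi_i}+\frac{l-1}{w^2}+\frac1{w\varphi_j}=\frac1{|(S_b)_{ij}|\varphi_i\varphi_j}. \tag{4.1}$$

Denote the radii and weights by $r_x$ and $w_x$. For $t>0$ put

$$c_{xy}=w_xw_ye^{t(r_x+r_y-|x-y|_1)},\qquad a_x=\sum_yc_{xy},\qquad\mu=\sum_x\frac{c_{xx}}{a_x}\,\delta_{tx}.$$

In the natural orthonormal basis, $T$ has entries $c_{xy}/\sqrt{a_xa_y}$. Let $\mathcal L=\operatorname{diag}(a)-(c_{xy})$, $h=e^{-t(2R-1)}$ and $D=h\operatorname{diag}(a)$.

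As $t\to\infty$, the matrix $D$ tends to $\operatorname{diag}(\varphi_i^2)$ on the centers and to zero elsewhere. The matrix $\mathcal L$ tends to the Laplacian of the subdivided graph $\mathcal G$ with conductances $w_xw_y$. By the series law and (4.1), the Schur complement of this Laplacian on the centers is $\operatorname{diag}(\varphi)(S_b-s_0I)\operatorname{diag}(\varphi)$. Therefore, uniformly on $\mathcal B$,

$$\big(I+h^{-1}(I-T)\big)^{-1}=D^{1/2}(D+\mathcal L)^{-1}D^{1/2}\longrightarrow\big(I+S_b-s_0I\big)^{-1}\oplus0 .$$

So the $n$ largest eigenvalues of $T$ tend to $1$. For large $t$, the groups at the positions of the $E_j$ are isolated. The corresponding blocks of $s_0I+h^{-1}(I-T)$ tend uniformly to $s_jI+b_j$.

*Part C: smoothing.* Fix a large $t$, translate $\mu$ into $(0,\infty)^d$, and pass to $\sigma$ and $A$ by Lemma 1. This carries the bases along continuously in $b$. Replace every atom of $\sigma$ by a smooth bump of width $\varepsilon$ with the same mass, and add the constant density $\varepsilon$.

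As $\varepsilon\to0$, the covariance functions converge in $L^2$, uniformly in $b$. Hence the operators converge in norm. For large $t$ and then small $\varepsilon$, the blocks of $s_0I+h^{-1}(I-A)$ are $s_jI+\Theta_j(b)$, where $\Theta$ is continuous and $b-\Theta(b)\in\mathcal B$ for all $b\in\mathcal B$.

Brouwer's theorem provides a $b$ with $\Theta(b)=0$. For this $b$ every block is a multiple of the identity. □

Planar well-signed matrices with $k-1$ negative eigenvalues and a kernel of dimension $k$ were constructed by Chen, Long and Zhang [2026, Section 6]. We claim no novelty for the following lemma and include a short proof in the form needed here.

**Lemma 10** (A planar matrix). *For $k\ge3$ there is a well-signed matrix on a connected planar graph that has exactly $k-1$ negative eigenvalues and a transversal kernel of dimension $k$.*

*Proof.* Put $q=k-1$. The response matrix of an electrical network gives the energy of a harmonic function in terms of its boundary values. There is a connected network in a disk, with $q$ boundary vertices on the circle, whose response matrices fill an open subset of the symmetric matrices with zero row sums as the conductances $\gamma_e>0$ vary (Curtis, Ingerman and Morrow [1998]). By Sard's theorem we can fix $\gamma$ at which the derivative of the response map is onto.

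Let $u$ be a function on the vertices, with boundary values $u_1,\dots,u_q$. Let $v$ be a function on the faces in the disk, with value $v_i$ on the face between the boundary vertices $i$ and $i+1$, indices modulo $q$. Write $du(e)$ for the difference along an edge and $dv(e)$ for the difference across it. With a suitable orientation, summation by parts gives

$$Q(u,v):=\sum_e\frac{(\gamma_e\,du(e)-dv(e))^2}{\gamma_e}=\sum_e\gamma_e\,du(e)^2+\sum_e\frac{dv(e)^2}{\gamma_e}-2\sum_iu_i(v_i-v_{i-1}).$$

The kernel of $Q$ consists of the harmonic functions $u$ together with their conjugates $v$. It has the coordinates $u_1,\dots,u_q,v_1$.

Introduce new variables $y_1,\dots,y_q$ and let $S$ be the matrix of

$$Q(u,v)-\sum_i(y_i+u_i+v_{i-1})^2 .$$

It has $q$ negative eigenvalues and a kernel of dimension $q+1$. The positive terms $2u_iv_{i-1}$ cancel, so $S$ is well signed. Its graph is planar: draw the network inside the circle, its dual outside, and the cycle $y_1,u_1,v_1,y_2,u_2,v_2,\dots$ on the circle.

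It remains to check transversality. On the kernel, $du(e)^2$ is the derivative of the response form with respect to $\gamma_e$. Together with the $u_i^2$, these forms therefore span all quadratic forms in $u_1,\dots,u_q$.

The differences $v_i-v_{i-1}$ are the boundary currents, so the $v_i-v_1$ span the linear forms in $u$ that vanish on constants. The forms $v_i^2-v_1^2$ thus supply the products of $v_1$ with all these linear forms. The forms $u_1v_1$ and $v_1^2$ complete the span. □

### 4.2 Prescribed multiplicities

*Proof of Theorem 3.* For (a) take the complete graph on $n=1+n_1+\dots+n_r$ vertices and $S=-\mathbf 1\mathbf 1^T+S'$. Here $S'$ is a small symmetric matrix with $S'\mathbf 1=0$ whose distinct eigenvalues on $\mathbf 1^\perp$, in increasing order, have multiplicities $n_1,\dots,n_r$. On the complete graph all symmetric perturbations are allowed, so the eigenspaces are transversal. Lemma 9 applies.

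For (b) with $k=2$ use the same construction on the complete graph with four vertices, which is planar. For $k\ge3$ combine Lemmas 9 and 10. □

## 5 Summary and Discussion

For Wiener processes with arbitrary finite variance measure, the supremum of $m_k$ for $k\ge2$ is as follows.

| Dimension | Supremum of $m_k$ |
|---|---|
| $d=1$ | $1$ |
| $d=2$ | between $\max(k,3)$ and $Ck^6$ |
| $d\ge3$ | infinite |

Winzenborg [2011] compares estimated and true components through projections onto eigenspaces. In the plane, the eigenspace needed for the $k$th component has bounded dimension, however the variance is distributed. On a three-dimensional domain, already the second component may belong to an arbitrarily large eigenspace. These statements concern exact ties and give no lower bound for the gaps between distinct eigenvalues.

The proof of the first bound in Theorem 2 uses only the size of the kernel. It applies to every symmetric kernel on the plane that lies between two positive multiples of $e^{-|x-y|_1}$, with a constant depending on these multiples.

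We have determined the exact order of the largest planar multiplicity only when $\lambda_1/\lambda_k$ stays bounded. The exponent $6$ comes from conditioning on a full grid, and we do not know whether $m_k\le Ck$ always holds. We also do not know whether the largest value of $m_2$ is $3$, as it is for membranes.
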